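# Minimax selection between single-index and partial linear single-index quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Lv et al. (2015) left open how to choose, by model complexity, between the single-index model and the partial linear single-index model for a conditional quantile. We answer this question in the minimax sense, for bounded covariates of fixed dimension. Let the link lie in a Hölder ball of order $s\ge1$. Let the conditional density of the response be, on a fixed interval, bounded away from zero and infinity and $\alpha$-Hölder in the response. We construct a complexity-corrected criterion that finds the true model, with probability tending to one, once the other model is wrong in $L^2$ by a constant multiple of
$$(\sqrt{\log n}/n)^{2s/(4s+1)}+(\log^2n/n)^{(1+\alpha)s/(2s+1)}.$$
The criterion uses only the radius of the ball and an upper bound on $s$. It allows any design, an unidentified index, and a density that is discontinuous in the covariates. We also prove lower bounds for regular designs, at least two index covariates, and error classes containing the normal law with room to spare. They show that the first term is the exact minimax rate when $\alpha>1/(4s+1)$, and that the exponent of the second term is exact otherwise.

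**Keywords** Single index · Partial linear · Quantile regression · Model selection · Minimax separation rate · Oracle inequality

## 1 Introduction

Index models are a standard way of describing a conditional quantile without smoothing in many dimensions. Let $Q(\mathbf x,\mathbf z)$ be the $\tau$th quantile of a response $Y$ given covariates $\mathbf X\in\mathbb R^p$ and $\mathbf Z\in\mathbb R^q$. The single-index model (SIM) and the partial linear single-index model (PLSIM) state, respectively, that
$$Q(\mathbf x,\mathbf z)=g(\mathbf x^T\theta_1+\mathbf z^T\theta_2),\qquad Q(\mathbf x,\mathbf z)=g(\mathbf x^T\theta)+\mathbf z^T\beta, \tag{1}$$
where the link $g$ and the coefficients are unknown. The two models disagree on whether the effect of $\mathbf Z$ changes with the covariates.

Estimation within either model is well developed. Carroll et al. (1997) treated the PLSIM for the mean. Wu et al. (2010), Kong and Xia (2012) and Ma and He (2016) studied the quantile SIM. Lv et al. (2015) studied estimation and variable selection in the quantile PLSIM. At the end of their Sect. 5 they posed the complexity-based choice between the two models as an open question.

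The models in (1) are not nested, but they overlap. Both contain the linear functions, and at a constant link the index is not identified. Thus the choice is hardest where the usual expansions break down. Moreover, the reduction in check loss gained by overfitting depends on the conditional error density, which is an unknown function of all the covariates.

Several lines of work bear on the question. Lee et al. (2014) proved consistency of a modified BIC in linear and structured nonparametric quantile regression. Lian and Liang (2016) separated linear from index covariates in mean regression by penalization. The usual oracle inequalities for penalized fits charge $K/n$ for $K$ parameters (Massart 2007). They therefore certify the choice only when the wrong model is at distance at least $n^{-s/(2s+1)}$, the rate for estimating a link of smoothness $s$ (Stone 1982).

Tests can detect smaller departures, of order about $n^{-2s/(4s+1)}$. See Ingster and Suslina (2003) and Baraud et al. (2003) for Gaussian models, and Horowitz and Spokoiny (2002) for a linear null hypothesis in median regression. Quantile tests with infinite-dimensional null hypotheses appear in Volgushev et al. (2013) and, for instrumental variable models, in arXiv:2612.48573. Closest to our problem is Liao and Shi (2020), who extend the test of Vuong (1989) to sieve models by a bias correction. Their theory rests on quadratic expansions around identified pseudo-true parameters. To our knowledge, the smallest separation at which the two models in (1) can be told apart has not been determined.

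This paper makes three contributions. Throughout, the dimension is fixed and the covariates are bounded. The conditional density is bounded above and below, and is $\alpha$-Hölder in $y$, on an interval containing the quantiles.

(1) We prove an oracle inequality for choosing among affine quantile regression models, in which $K$ parameters cost $\sqrt K/n$ up to a logarithm. It has an explicit remainder that depends on a pilot estimator, and it needs no condition on the design.

(2) For links of smoothness $s\ge1$ we obtain a rule that chooses correctly at the separation displayed in the abstract. It adapts to $\alpha$, and to $s$ in a bounded range.

(3) For $p\ge2$, regular designs and error classes containing the normal law with room to spare, we prove that the minimax exponent of the separation is
$$\min\left\{\frac{2s}{4s+1},\ \frac{(1+\alpha)s}{2s+1}\right\}. \tag{2}$$
Hence choosing the model is polynomially easier than estimating the link when $\alpha>0$. When the density is merely bounded, the two exponents coincide.

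Section 2 describes the procedure and gives the upper bounds. Section 3 applies them to (1) and states the lower bounds. The regularity conditions and the proofs are in Appendices A and B.

## 2 Selection methodology

Write $W=(\mathbf X^T,\mathbf Z^T)^T$ and $d=p+q$. We rescale $W$ to lie in the unit ball $\mathbb B$ and denote its law by $\mu$. We observe $2n$ independent copies of $(W,Y)$. Let $\psi_\tau(u)=\tau-I(u<0)$, and fix $R>0$ and $\bar s\ge1$.

For $s\ge1$ and $k=\lceil s\rceil-1$, let $\Sigma(s)$ be the set of functions on $[-1,1]$ such that
$$\max_{j\le k}\|g^{(j)}\|_\infty\le R,\qquad |g^{(k)}(u)-g^{(k)}(v)|\le R|u-v|^{s-k}\quad\text{for }|u-v|\le1 .$$
These sets decrease in $s$, and their members are $R$-Lipschitz.

A *structure* is a pair $\vartheta=(a,b)\in\mathbb R^d\times\mathbb R^d$ with $\|a\|=1$ and $\|b\|\le R$. A *model* is a closed set $\Theta$ of structures. As in the extended model of Xia et al. (1999), put
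$$F_{\vartheta,g}(w)=g(a^Tw)+b^Tw,\qquad \mathcal F_s(\Theta)=\{F_{\vartheta,g}:\vartheta\in\Theta,\ g\in\Sigma(s)\}.$$
The SIM is $\Theta_S=\{b=0\}$, and the PLSIM is $\Theta_P=\{a=(\theta^T,0)^T,\ b=(0,\beta^T)^T\}$. The *lack of fit* of a structure and of a model are
$$\Delta(\vartheta)=\inf_g\|Q-F_{\vartheta,g}\|_{L^2(\mu)},\qquad \Delta(\Theta)=\inf_{\vartheta\in\Theta}\Delta(\vartheta),$$
where $g$ ranges over all measurable functions. Thus $\Delta(\Theta)$ is the error that no choice of link can repair.

Let $\Theta$ be the union of the competing models. We seek $\hat\vartheta\in\Theta$ with small lack of fit. The first half of the sample is used for screening.

**Step 1.** Let $\mathcal G=\{1+j/\log n:j=0,1,\dots\}\cap[1,\bar s]$. For $s\in\mathcal G$ and $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge1/n$, take a smallest set of Borel functions that approximates every member of $\mathcal F_s(\Theta)$ uniformly within $t$. Let $\mathcal A_{s,t}$ consist of the sets $\{F_1-F_2>3t\}$ with $F_1,F_2$ in this net, and put $H_{s,t}=\log(n|\mathcal A_{s,t}|)$. Say that a function $F$ *passes* if
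$$\Big|\sum_{i:W_i\in A}\psi_\tau(Y_i-F(W_i))\Big|\le\sqrt{N(A)H_{s,t}}\quad\text{for all }s,\ t\text{ and }A\in\mathcal A_{s,t}, \tag{3}$$
where $N(A)$ is the number of $W_i$ in $A$.

**Step 2.** Let the pilot $\tilde Q$ be a passing member of $\mathcal F_s(\Theta)$, with $s\in\mathcal G$ as large as possible. If there is none, return any structure.

**Step 3.** Divide $\Theta$ into $O(n^{2d})$ cells of diameter at most $1/n$. Retain a cell $c$ if it contains a structure $\vartheta_c=(a_c,b_c)$ for which some $F_c=F_{\vartheta_c,g_c}$ with $g_c\in\Sigma(1)$ passes. For each retained cell and each integer $1\le J\le n^{2/5}$, form the candidate $m=(c,J)$. It consists of the functions $b_c^Tw+h(a_c^Tw)$, where $h$ is a polynomial of degree less than $\lceil\bar s\rceil$ on each of $J$ equal subintervals of $[-1,1]$. Put $K_m=\lceil\bar s\rceil J$.

Any measurable choices may be made in these steps. Below, $C$ and $c$ denote positive constants that may change from line to line. In the upper bounds they depend only on $d$, $R$, $\bar s$, $\tau$, the constants $\underline f,\bar f,\Lambda$ of condition A.2, and the constant $C_0$ of Step 6.

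**Lemma 1** *Suppose that conditions A.1–A.2 of Appendix A hold and $Q\in\mathcal F_s(\Theta)$ with $s\in\mathcal G$. With probability at least $1-C/n$, the function $Q$ passes, and every passing $F\in\mathcal F_s(\Theta)$ satisfies*
$$\int|F-Q|^{2+1/s}\,d\mu\le C\,\frac{\log^2n}{n}.$$

*Proof* See Appendix B. □

The second half of the sample, now indexed by $1,\dots,n$, is used to compare the candidates. We identify a function with its vector of values at $W_1,\dots,W_n$. Candidate $m$ is then an affine space $V_m\subset\mathbb R^n$ of dimension at most $K_m$. Norms and distances in $\mathbb R^n$ are Euclidean, and $\|\cdot\|$ is the operator norm for matrices. Let $\mathcal M$ be the set of candidates, let $L=\log(n|\mathcal M|)$, and draw independent fair coins $\omega_1,\dots,\omega_n\in\{0,1\}$.

**Step 4.** For each pair $m,m'$, let $\Pi$ be the orthogonal projector onto the span of $(V_m-\tilde Q)\cup(V_{m'}-\tilde Q)$. Define the leverages $\ell_i=\Pi_{ii}$ and the windows $h_i=\min(1,n^{1/6}\ell_i)$. Call $i$ *ordinary* if $0<h_i<1$, and in that case set
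$$\chi_i=2\omega_i,\qquad \hat f_i=(1-\omega_i)\,I(|Y_i-\tilde Q_i|\le h_i)/h_i .$$
Otherwise set $\chi_i=\hat f_i=1$. With $S_i=\chi_i\psi_\tau(Y_i-\tilde Q_i)$, compute the one-step estimator
$$\hat v=\tilde Q+GS,\qquad G=\{\Pi\operatorname{diag}(\hat f_i)\Pi\}^{+},$$
where $+$ denotes the Moore–Penrose inverse.

**Step 5.** Let $D_m$ be the projector onto the orthogonal complement of the direction space of $V_m$. Put
$$T(m,m')=\operatorname{dist}^2(\hat v,V_m)-\sum_{i=1}^n(GD_mG)_{ii}S_i^2 . \tag{4}$$

**Step 6.** Let $\hat\kappa=C_0\max(1,\max_{m,m'}\|G\|^2)$, where $C_0$ is a sufficiently large numerical constant, and let $\operatorname{pen}(m)=\hat\kappa\sqrt{K_mL}$. Choose $\hat m$ to minimize
$$\operatorname{crit}(m)=\max_{m'}\{T(m,m')-\operatorname{pen}(m')\}+2\operatorname{pen}(m).$$
If $\hat m=(c,J)$, return $\hat\vartheta=\vartheta_c$.

*Remark 1* Complexity enters twice. The sum in (4) is a sandwich estimate of the degrees of freedom, of order $K_m+K_{m'}$ at most, and removes the systematic effect of noise. The penalty then has to cover only the remaining fluctuation, which has the order of the square root. The windows grow with the leverages, and this is why no condition on the design is needed.

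*Remark 2* Several ingredients are borrowed. Step 1 combines the sets of Yatracos (1985) with multiscale sign tests (Dümbgen and Johns 2004). The window estimate of the Hessian is due to Powell (1991), and its leverage weighting follows the sampling scheme of Spielman and Srivastava (2011). The correction in (4) plays the role of the bias correction of Liao and Shi (2020). Step 6 has the form introduced by Goldenshluger and Lepski (2011).

Our first theorem concerns Steps 4–6 alone, and is not restricted to index models.

**Theorem 1** *Let $Y_1,\dots,Y_n$ be independent, with $\tau$th quantiles $Q_i\in[-2R,2R]$ and laws satisfying A.2. Let $\tilde Q\in[-2R,2R]^n$ and the affine spaces $V_m$ be arbitrary but nonrandom, with $K_m\ge\max(1,\dim V_m)$ and $L\le n^{1/7}$. Put $e=Q-\tilde Q$ and*
$$\mathcal R=\sum_i|e_i|^{2+2\alpha}+\frac{L\|e\|^2}{n^{1/6}}+\max_{m,m'}\Big(\sum_ie_i^2h_i^{2\alpha}-\sqrt{K_m+K_{m'}}\Big)_+ .$$
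*Then, with probability at least $1-C/n$,*
$$\operatorname{dist}^2(Q,V_{\hat m})+\sqrt{K_{\hat m}L}\le C\Big[\min_m\big\{\operatorname{dist}^2(Q,V_m)+\sqrt{K_mL}\big\}+L+\mathcal R\Big]. \tag{5}$$

The left side of (5) measures the error of the selected model, rather than that of an estimator within it. This is what permits $\sqrt{K_m}$ in place of $K_m$. For the full procedure, define
$$r_n=\Big(\frac{\sqrt{\log n}}{n}\Big)^{2s/(4s+1)},\qquad \delta_n=\Big(\frac{\log^2n}{n}\Big)^{s/(2s+1)},\qquad \epsilon_n=r_n+\delta_n^{1+\alpha}.$$

**Theorem 2** *Suppose that A.1–A.2 hold and that $Q\in\mathcal F_s(\Theta)$ for some $s\in[1,\bar s]$. Then*
$$\Pr\{\Delta(\hat\vartheta)>C\epsilon_n\}\le C/n .$$
*The constant does not depend on $\mu$, $\Theta$, $Q$, $s$ or $\alpha$.*

*Remark 3* The procedure does not use $s$, $\alpha$, $\mu$ or the density bounds. For fixed $d$, Steps 4–6 require polynomially many matrix operations. Steps 1–3 search over exponentially large nets, and we make no claim of computational efficiency for them. Theorem 1 accepts any other bounded pilot computed from independent data.

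## 3 Minimax rate of model selection

Take $\Theta=\Theta_S\cup\Theta_P$. Choose the SIM if $\hat\vartheta\in\Theta_S$, and the PLSIM otherwise.

Let $\mathcal P_S(\epsilon)$ be the set of laws satisfying A.1–A.2 for which $Q\in\mathcal F_s(\Theta_S)$ and $\Delta(\Theta_P)\ge\epsilon$. Define $\mathcal P_P(\epsilon)$ by exchanging the two models. The minimax selection error is
$$\mathcal E_n(\epsilon)=\inf\Big\{\sup_{\mathcal P_S(\epsilon)}\Pr(\text{choose PLSIM})+\sup_{\mathcal P_P(\epsilon)}\Pr(\text{choose SIM})\Big\},$$
where the infimum is over all rules, including randomized ones.

**Corollary 1** *For $s\in[1,\bar s]$ and a large enough constant $C$, the above rule errs with probability at most $C/n$ on $\mathcal P_S(C\epsilon_n)\cup\mathcal P_P(C\epsilon_n)$. In particular, $\mathcal E_n(C\epsilon_n)\to0$.*

*Proof* A model whose lack of fit exceeds $\Delta(\hat\vartheta)$ cannot contain $\hat\vartheta$. Apply Theorem 2. □

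The same argument applies to any finite list of models, one of which is true. Examples are all divisions of the covariates into an index part and a linear part, and all subsets of covariates of a given size.

The next theorem shows that both terms of $\epsilon_n$ are needed.

**Theorem 3** *Let $p\ge2$, $q\ge1$, $s\ge1$ and $\alpha\in[0,1]$, and suppose that A.3 holds. The following statements are true even if the design law is fixed and known.*

1. *There is $c>0$ such that $\mathcal E_n(cr_n)\to1$.*
2. *For every $\gamma>(1+\alpha)s/(2s+1)$, we have $\mathcal E_n(n^{-\gamma})\to1$.*

If $\alpha>1/(4s+1)$, then $\epsilon_n\asymp r_n$, so under the conditions of Theorem 3 the minimax separation rate is exactly $r_n$, including its logarithm. If $\alpha\le1/(4s+1)$, the bounds match up to a factor $n^{o(1)}$, which we do not determine. In both cases the exponent is (2).

For the twice differentiable links considered by Lv et al. (2015), the exponent is $\min\{4/9,\,2(1+\alpha)/5\}$. The exponent for estimating the link is $2/5$.

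*Remark 4* Part 2 rests on the equivariance of quantiles. We construct an increasing transformation of $Y$, depending on $W$, that turns a family of SIMs and a family of PLSIMs into one Gaussian linear model. The two families then differ only in the values taken by coefficients lying below the noise level. The error densities in this construction are infinitely differentiable and converge uniformly to a normal density. Thus smoothness without a quantitative bound does not improve the uniform rate.

## Appendix A

We use the following conditions.

- **A.1** The covariate $W$ takes values in $\mathbb B$, and $|Q|\le2R$.
- **A.2** On $[-2R-1,2R+1]$, the law of $Y$ given $W=w$ has a density satisfying
$$\underline f\le f(y|w)\le\bar f,\qquad |f(y|w)-f(y'|w)|\le\Lambda|y-y'|^\alpha .$$
Here $0<\underline f\le1\le\bar f$ and $0\le\alpha\le1$, and we use the convention $0^0=1$.
- **A.3** (Lower bounds only.) The law $\mu$ has a density on $\mathbb B$ bounded away from zero and infinity. Moreover, $\Lambda\ge1$ and $\underline f\le\frac12\min_{|y|\le4R+1}\phi_\tau(y)$, where $\phi_\tau$ is the normal density with variance one and $\tau$th quantile zero.

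*Remark 5* Condition A.1 allows discrete and degenerate designs. Condition A.2 requires neither moments of $Y$ nor continuity in $w$. For $\alpha=0$ and $\Lambda\ge\bar f$ it only bounds the density. Condition A.3 ensures that normal errors satisfy A.2 with room to spare, because $|\phi_\tau(y)-\phi_\tau(y')|\le0.4|y-y'|^\alpha$.

Write $[u]_t=\max\{-t,\min(u,t)\}$. Besides Hoeffding's inequality, we use four known results.

**Lemma 2** *Let $x\ge1$ and $n\ge2$. The constants in this lemma are numerical.*

*(a) A sum of independent $[0,1]$-valued variables, with total mean $\nu$, lies in $[\nu/2-Cx,\,2\nu+Cx]$ with probability at least $1-2e^{-x}$.*

*(b) Let $M_i$ be independent centred symmetric $n\times n$ matrices with $\|M_i\|\le b$ and $\|\sum\mathrm EM_i^2\|\le v$. Then $\|\sum M_i\|\le C(\sqrt{vx}+bx)$ with probability at least $1-2ne^{-x}$.*

*(c) Let $\xi_i$ be independent and centred with $|\xi_i|\le2$, and let $B$ be a fixed matrix. Then $|\sum_{i\ne j}B_{ij}\xi_i\xi_j|\le C(\|B\|_F\sqrt x+\|B\|x)$ with probability at least $1-2e^{-x}$.*

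*(d) Let $V$ be an affine space of functions of dimension at most $K$, where $K\ge1$, and let $|u_0|\le t$. For a sample $W_1,\dots,W_n$ from $\mu$, with probability at least $1-e^{-x}$, all $u=u_0-[v]_t$ with $v\in V$ satisfy*
$$n\int u^2d\mu\le8\sum_iu(W_i)^2+Ct^2(K\log n+x).$$

*Proof* Part (a) is Bernstein's inequality, and (b) is its matrix version (Tropp 2012, Theorem 1.4). Part (c) is the Hanson–Wright inequality (Rudelson and Vershynin 2013). Part (d) follows from Theorem 11.2 of Györfi et al. (2002), with the covering bounds in their Theorems 9.4 and 9.5. □

*Proof of Theorem 1* We may assume that $n$ is large. Fix a pair $m,m'$ and write $K=K_m+K_{m'}$ and $\Gamma=n^{1/6}$. The rank of $\Pi$ is at most $2K$, and $G=\Pi G\Pi$. Let $f_i=\mathrm E\hat f_i$. For ordinary $i$ this is the average of the density of $Y_i$ over $[\tilde Q_i-h_i,\tilde Q_i+h_i]$. Hence $\underline f\le f_i\le\bar f$ for every $i$.

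*The Hessian.* Let $\zeta_i$ stand for either $\hat f_i-f_i$ or $\chi_if_i-\hat f_i$. These variables are independent and centred, and vanish unless $i$ is ordinary. For ordinary $i$,
$$|\zeta_i|\le C/h_i,\qquad \mathrm E\zeta_i^2\le C/h_i,\qquad \ell_i/h_i=1/\Gamma .$$
Let $\Pi_i$ be the $i$th column of $\Pi$, so that $\|\Pi_i\|^2=\ell_i$. The matrices $M_i=\zeta_i\Pi_i\Pi_i^T$ satisfy $\|M_i\|\le C/\Gamma$ and $\sum\mathrm EM_i^2\preceq(C/\Gamma)\Pi$. Apply Lemma 2(b) with $x=4L$. With probability at least $1-C/n$, for all pairs,
$$\|\Pi\operatorname{diag}(\zeta_i)\Pi\|\le C\sqrt{L/\Gamma}. \tag{6}$$
We work on this event. The right side tends to zero, so $\Pi\operatorname{diag}(\hat f_i)\Pi\succeq(\underline f/2)\Pi$. Therefore $\|G\|\le2/\underline f$ and $1\le\hat\kappa\le C$.

*The fluctuation of $T$.* Condition on the coins and on the responses of the ordinary observations with $\omega_i=0$. This fixes $G$. The $S_i$ remain independent, with means
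$$\nu_i=\chi_i\bar\psi_i,\qquad \bar\psi_i=\mathrm E\psi_\tau(Y_i-\tilde Q_i)=\int_{\tilde Q_i}^{Q_i}f(y|W_i)\,dy .$$
Put $\xi=S-\nu$, $\bar v=\tilde Q+G\nu$ and $B=GD_mG$. Let $y=D_m(\bar v-v)$ for any $v\in V_m$, so that $\|y\|=\operatorname{dist}(\bar v,V_m)$. Expanding (4) gives
$$T(m,m')=\|y\|^2+2y^TG\xi+\sum_{i\ne j}B_{ij}\xi_i\xi_j-2\sum_iB_{ii}\nu_i\xi_i-\sum_iB_{ii}\nu_i^2 .$$
We have $\|B\|\le\|G\|^2$, $\|B\|_F\le\sqrt{2K}\|G\|^2$ and $0\le B_{ii}\le\|G\|^2\ell_i$. Apply Hoeffding's inequality to the two linear terms and Lemma 2(c) to the quadratic term, each with $x=4L$. With probability at least $1-C/n$, for all ordered pairs,
$$\big|T(m,m')-\|y\|^2\big|\le\tfrac12\|y\|^2+C_1\|G\|^2(\sqrt{KL}+L)+2\|G\|^2\sum_i\ell_i\nu_i^2, \tag{7}$$
where $C_1\ge1$ is numerical. We take $C_0\ge2C_1$.

Now $|\nu_i|\le2\bar f|e_i|$. Also $\ell_i\le1/\Gamma$ if $h_i<1$, while $\ell_i\le1=h_i^{2\alpha}$ if $h_i=1$. Thus
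$$\sum_i\ell_i\nu_i^2\le C\Big(\|e\|^2/\Gamma+\sum_ie_i^2h_i^{2\alpha}\Big)\le C(\mathcal R+\sqrt K). \tag{8}$$

*The bias.* Let $m^*$ attain the minimum in (5), and consider a pair containing $m^*$. Let $v^*$ be the point of $V_{m^*}$ nearest to $Q$, and put $u=v^*-\tilde Q$. Since $\Pi u=u$, we have $G\operatorname{diag}(\hat f_i)u=u$. Hence
$$\bar v-v^*=G\Pi\{\nu-\operatorname{diag}(\hat f_i)u\}.$$
The $i$th coordinate of the vector in braces is
$$\chi_i(\bar\psi_i-f_ie_i)+\chi_if_i(Q_i-v_i^*)+(\chi_if_i-\hat f_i)u_i. \tag{9}$$
Coordinates with $\ell_i=0$ are annihilated by $\Pi$. For the others,
$$|\bar\psi_i-f_ie_i|\le C|e_i|(|e_i|^\alpha+h_i^\alpha).$$
For ordinary $i$ this follows from A.2, because $\bar\psi_i/e_i$ and $f_i$ are averages of the density within distances $|e_i|$ and $h_i$ of $\tilde Q_i$. For $h_i=1$ it follows from $|\bar\psi_i|\le\bar f|e_i|$.

The last term of (9) is controlled by (6) and $\|u\|\le\|e\|+\|Q-v^*\|$. With $U=\operatorname{dist}^2(Q,V_{m^*})+L+\mathcal R$, we obtain
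$$\|\bar v-Q\|^2\le C(U+\sqrt K). \tag{10}$$

*The comparison.* Write $\pi_m=\operatorname{pen}(m)$. By the choice of $C_0$,
$$C_1\|G\|^2\sqrt{KL}\le(\pi_m+\pi_{m'})/2 .$$
Since $L\ge\log n$, any fixed multiple of $\sqrt K$ is also at most $(\pi_m+\pi_{m'})/2$ for large $n$. Therefore (7), (8) and (10) give, for every $m$,
$$T(m^*,m)\le\pi_m+\pi_{m^*}+CU,$$
$$T(m,m^*)\ge\tfrac14\operatorname{dist}^2(Q,V_m)-\pi_m-\pi_{m^*}-CU .$$
It follows that
$$\tfrac14\operatorname{dist}^2(Q,V_{\hat m})+\pi_{\hat m}-2\pi_{m^*}-CU\le\operatorname{crit}(\hat m)\le\operatorname{crit}(m^*)\le3\pi_{m^*}+CU .$$
As $1\le\hat\kappa\le C$, this is (5). □

*Proof of Theorem 2* Again let $n$ be large. Rounding $s$ down to $\mathcal G$ changes $\epsilon_n$ by a bounded factor, so assume $s\in\mathcal G$. We may also assume $\alpha\le1/(2s)$. Indeed, A.2 remains true for every smaller exponent if $\Lambda$ is replaced by $\Lambda+\bar f$, and $\delta_n^{1+1/(2s)}=n^{-1/2}\log n\le Cr_n$. We shall use repeatedly that $nr_n^2\ge n^{1/(4s+1)}$.

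Condition on a first half for which Lemma 1 holds at both smoothness $s$ and smoothness 1. Then $\tilde Q\in\mathcal F_s(\Theta)$, the cell of the true structure is retained, and $L\asymp\log n$.

*The oracle term.* Take the true cell and $J=\lfloor(n^2/\log n)^{1/(4s+1)}\rfloor\le n^{2/5}$. Replacing the true structure by $\vartheta_c$ changes $Q$ uniformly by at most $C/n$. Piecewise Taylor approximation of the link costs at most $CJ^{-s}$. Hence the minimum in (5) is at most
$$C(nJ^{-2s}+\sqrt{J\log n})\le Cnr_n^2 .$$

*The remainder.* By Lemma 1 and Lemma 2(a), with probability at least $1-C/n$,
$$\sum_i|e_i|^{2+1/s}\le C\log^2n=Cn\delta_n^{2+1/s}.$$
Jensen's inequality gives $\sum|e_i|^{2+2\alpha}\le Cn\delta_n^{2+2\alpha}$ and $\|e\|^2\le Cn\delta_n^2$. For $s\ge1$ we have $\frac1{2s+1}-\frac1{4s+1}\le\frac2{15}<\frac16$. So the second term of $\mathcal R$ is at most $Cnr_n^2$.

For the third term, fix a pair and put $K=K_m+K_{m'}\le Cn^{2/5}$ and $\sigma=2\alpha(2s+1)$. We have $\sum h_i\le2n^{1/6}K$, and Hölder's inequality gives
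$$\sum_ie_i^2h_i^{2\alpha}\le(C\log^2n)^{2s/(2s+1)}\Big(\sum_ih_i^\sigma\Big)^{1/(2s+1)}. \tag{11}$$
There are three cases.

- If $\sigma>1$, then $\sum h_i^\sigma\le\sum h_i$. By Young's inequality, (11) is at most $\sqrt K+Cn^{1/(12s-6)}\log^6n$. Since $12s-6\ge4s+2$, the second summand is at most $Cnr_n^2$.
- If $\sigma\le1$ and $Kn^{-5/6}\le\delta_n$, concavity gives $\sum h_i^\sigma\le n(2\delta_n)^\sigma$. Then (11) is at most $Cn\delta_n^{2+2\alpha}$.
- If $Kn^{-5/6}>\delta_n$, then $K>n^{1/3}$ because $\delta_n\ge n^{-1/2}$. Also $\delta_n\le Cn^{-13/30}$ because $K\le Cn^{2/5}$. The left side of (11) is at most $\|e\|^2\le Cn^{2/15}\le\sqrt K$.

Thus $\mathcal R\le Cn\epsilon_n^2$. Theorem 1, applied conditionally on the covariates, yields
$$\operatorname{dist}^2(Q,V_{\hat m})+\sqrt{K_{\hat m}}\le Cn\epsilon_n^2 \tag{12}$$
with probability at least $1-C/n$.

*From the sample to the population.* A direct use of Lemma 2(d) would cost $K_m\log n$, which is too much. The screening allows us to truncate first. For $m=(c,J)$ put $t=K_m^{-1/3}$. For a function $v$ in this candidate, let
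$$u=[Q-F_c]_t-[v-F_c]_t .$$
Truncation is 1-Lipschitz, so $|u|\le|Q-v|$. The function $[v-F_c]_t$ depends only on $a_c^Tw$, so $F_c+[v-F_c]_t$ has structure $\vartheta_c$. By Lemma 1 at smoothness 1,
$$\Delta(\vartheta_c)^2\le2\int u^2d\mu+\frac2t\int|Q-F_c|^3d\mu\le2\int u^2d\mu+\frac{C\log^2n}{nt}.$$
Apply Lemma 2(d) with $x=L$ to each candidate, and minimize over $v$. With probability at least $1-1/n$, for all $m$,
$$n\Delta(\vartheta_c)^2\le16\operatorname{dist}^2(Q,V_m)+CK_m^{1/3}\log^2n .$$
Finally, $K_m^{1/3}\log^2n\le\sqrt{K_m}+\log^6n$. Together with (12), this proves the theorem. □

For the lower bounds we need to bound the lack of fit from below. Let $W'$ be uniform on a cube of side $d^{-1/2}$, centred at the origin and arbitrarily oriented. For $\|v\|\le1/2$ put $\nabla_v=Q(W'+v)-Q(W')$. Let $\mathbf e_x$ and $\mathbf e_z$ be the unit vectors of the coordinates $x_1$ and $z_1$.

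**Lemma 3** *Under A.3, if $v$ is parallel to $\mathbf e_z$, then $\Delta(\Theta_P)^2\ge c\operatorname{Var}(\nabla_v)$. If $v\perp a$, then $\Delta(a,0)^2\ge c\,\mathrm E\nabla_v^2$.*

*Proof* Both $W'$ and $W'+v$ have bounded densities with respect to $\mu$. Hence, for every $F$,
$$\mathrm E\{\nabla_v-F(W'+v)+F(W')\}^2\le C\|Q-F\|^2_{L^2(\mu)}.$$
In the first case $F(W'+v)-F(W')$ is constant for every PLSIM function $F$. In the second it vanishes for every function of $a^Tw$. □

*Proof of Theorem 3* In each part we put one prior on $\mathcal P_P(\epsilon)$ and one on $\mathcal P_S(\epsilon)$. We show that the total variation distance between the two mixtures tends to zero, which implies $\mathcal E_n(\epsilon)\to1$. Let $\varepsilon$ have density $\phi_\tau$ and be independent of $W$. Constants may now depend on $\mu$ and $\gamma$.

*Part 1.* Let $J=\lceil(n^2/\log n)^{1/(4s+1)}\rceil$ and $\rho=c_0J^{-s}$, with $c_0$ small. Then $\rho\asymp r_n$ and $n^2\rho^4/J\le c_0^4\log n$. Take a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. For independent random signs $\sigma_j$, put
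$$h(u)=\rho\sum_{j=-J}^{J-1}\sigma_j\varphi(Ju-j).$$
Let $k$ be uniform on $\{1,\dots,\lfloor J^{1/6}\rfloor\}$, and let $\omega=kJ^{-1/2}$. The two priors have $Y=Q(W)+\varepsilon$ with
$$\text{PLSIM:}\quad Q=\rho z_1+h(a_k^Tw),\qquad a_k^Tw=x_1\cos\omega+x_2\sin\omega;$$
$$\text{SIM:}\quad Q=\rho\,a_k^Tw+h(a_k^Tw),\qquad a_k^Tw=z_1\cos\omega+x_1\sin\omega .$$
For small $c_0$ the links belong to $\Sigma(s)$. Condition A.2 holds by A.3.

To check the separation, orient the cube so that $u=a_k^TW'$ is uniform on an interval. The integral of $h$ over any interval is $O(\rho/J)$. Thus $h(u+x)-h(u)$ has mean $O(\rho/J)$, while $\mathrm Eh(u)^2=\rho^2\{1+o(1)\}$. Averaging over $t\in[0,1/2]$ shows that, whenever $1/2\le|v_1|\le1$, some such $t$ satisfies
$$\operatorname{Var}\{h(u+tv_1)-h(u)\}\ge\rho^2/2. \tag{13}$$
Under the SIM prior, (13) with $v_1=\cos\omega$ and Lemma 3 give $\Delta(\Theta_P)\ge c\rho$.

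Under the PLSIM prior, given any $a$, choose a unit vector $v=v_1a_k+v_2\mathbf e_z$ orthogonal to $a$. Then
$$\nabla_{tv}=\rho tv_2+h(u+tv_1)-h(u).$$
If $|v_1|\ge1/2$, use (13). Otherwise $|v_2|\ge1/2$ and $|\mathrm E\nabla_{v/2}|\ge\rho/5$. In both cases Lemma 3 applies, so $\Delta(\Theta_S)\ge c\rho$.

In the SIM prior, replacing $\rho a_k^Tw$ by $\rho z_1$ costs a Kullback–Leibler divergence of at most $Cn\rho^2J^{-2/3}\to0$. It remains to compare, for either family of directions, the mixture of $\rho z_1+h(a_k^Tw)$ with the single function $\rho z_1$.

Let $(k',\sigma')$ be an independent copy of $(k,\sigma)$. The Gaussian likelihood, together with $e^x\le1+x+x^2$ for small $x$, gives
$$1+\chi^2\le e^{Cn\rho^4}\,\mathrm E\exp(\sigma^TM\sigma'),\qquad M_{jj'}=2n\rho^2\!\int\varphi(Ja_k^Tw-j)\varphi(Ja_{k'}^Tw-j')\,d\mu .$$
Here $n\rho^4\to0$. The absolute row and column sums of $M$ are at most $Cn\rho^2/J$, so $\|M\|\to0$. Using $\cosh x\le e^{x^2/2}$ twice,
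$$\mathrm E\{\exp(\sigma^TM\sigma')\mid k,k'\}\le\det(I-M^TM)^{-1/2}\le\exp(\|M\|_F^2).$$

If $k=k'$, then $\|M\|_F^2\le Cn^2\rho^4/J\le Cc_0^4\log n$. If $k\ne k'$, two slabs of width $1/J$ meet at an angle of at least $J^{-1/2}$, so $|M_{jj'}|\le Cn\rho^2J^{-3/2}$. Then $\|M\|_F^2\le Cn^2\rho^4J^{-3/2}\to0$. Consequently
$$1+\chi^2\le\{1+o(1)\}\big(1+n^{Cc_0^4}/\lfloor J^{1/6}\rfloor\big),$$
which tends to one for small $c_0$. This proves Part 1.

*Part 2.* Choose $\kappa\in(1/(2s+1),1)$ with $(1+\alpha)s\kappa<\gamma$, and an integer $M$ with $M\{\kappa(2s+1)-1\}>2\kappa$. For a small $c_0$, put
$$J=\lceil n^\kappa\rceil,\qquad\rho=c_0J^{-s},\qquad\eta=\rho^\alpha/\log^3n,\qquad\zeta=\eta/J .$$

*The priors.* We use moment matching, as in Lepski et al. (1999). For nodes $t^{(0)}<\dots<t^{(M)}$, the weights $\prod_{l\ne k}(t^{(k)}-t^{(l)})^{-1}$ alternate in sign and annihilate all polynomials of degree less than $M$. Their normalized positive and negative parts are two probability laws with disjoint supports and equal moments up to order $M-1$.

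Make this construction twice, with all $2M+2$ nodes in $[1/2,1]$ and algebraically independent over the rationals. Call the supports $\mathcal T_0,\mathcal T_1$ and $\mathcal T_0',\mathcal T_1'$. Under hypothesis $H\in\{0,1\}$, draw independent coefficients $t_j$, $|j|\le J+1$. For even $j$ use the law on $\mathcal T_H$, and for odd $j$ the law on $\mathcal T'_H$.

Let $\varphi(u)=\exp\{-1/(9/16-u^2)\}$ for $|u|<3/4$, and $\varphi(u)=0$ otherwise. Put $h(u)=\sum_jt_j\varphi(u-j)$ and $Q_0(w)=R(x_1+\zeta z_1)/2$, and set
$$H=0:\quad Q=Q_0+\rho h(Jx_1);\qquad H=1:\quad Q=Q_0+\rho h(Jx_1+\eta z_1).$$
The first function is a PLSIM. The second is a SIM with index proportional to $x_1+\zeta z_1$. For small $c_0$ both links belong to $\Sigma(s)$.

*The separation.* Align the cube with the coordinate axes, and let $u$ be $J$ times the first coordinate of $W'$. Since $h$ is bounded, $\mathrm Eh'(u)=O(1/J)$. Within distance $1/4$ of an integer $j$ we have $h=t_j\varphi(\cdot-j)$ with $t_j\ge1/2$. Hence $\operatorname{Var}h'(u)\ge c$.

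Under $H=1$,
$$\nabla_{\mathbf e_z/2}=R\zeta/4+\tfrac12\rho\eta\{h'(u)+O(\eta)\},$$
so $\Delta(\Theta_P)\ge c\rho\eta$.

Under $H=0$, given $a$, choose a unit vector $v=v_1\mathbf e_x+v_2\mathbf e_z$ orthogonal to $a$. For $0\le b\le1/2$,
$$\nabla_{bv}=Rb(v_1+\zeta v_2)/2+\rho\{h(u+Jbv_1)-h(u)\}.$$
If $|v_1|\ge\zeta/4$, take $b=\zeta/(8|v_1|)$. Then $Jb|v_1|=\eta/8$, and the variance is at least $c\rho^2\eta^2$. If $|v_1|<\zeta/4$, take $b=1/2$. The first term then has absolute value at least $R\zeta/8$. The second is at most $C\rho J\zeta\le Cc_0\zeta$, since $s\ge1$. For small $c_0$ this gives $|\nabla_{bv}|\ge c\zeta\ge c\rho\eta$.

Thus under both priors the wrong model has lack of fit at least $c\rho\eta$. This exceeds $n^{-\gamma}$ for large $n$.

*An interpolation problem.* Fix $w$. Only the bumps with indices $\lfloor Jx_1\rfloor$ and $\lfloor Jx_1\rfloor+1$ can be nonzero at $Jx_1$ or at $Jx_1+\eta z_1$. Let $v,v'\in\mathbb R^2$ be their values at these two points, with the even index first. Then
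$$\max(v_1,v_2)\ge\varphi(1/2),\qquad\|v-v'\|\le C\eta .$$
Under hypothesis $H$, the corresponding pair of coefficients $t=(t_1,t_2)$ lies in $\mathcal S_H=\mathcal T_H\times\mathcal T_H'$. Put $y_t=t^Tv$ on $\mathcal S_0$ and $y_t=t^Tv'$ on $\mathcal S_1$, so that $Q(w)=Q_0(w)+\rho y_t$.

We claim that there are $\lambda\in\mathbb R^2$ with $\|\lambda\|\le C$ and a smooth function $\Xi$, both depending only on $w$, such that
$$\max_{k\le2}\|\Xi^{(k)}\|_\infty\le C\eta\log^2n,\qquad|y_t+\Xi(y_t)-t^T\lambda|\le n^{-2}\quad\text{for all }t\in\mathcal S_0\cup\mathcal S_1. \tag{14}$$
Let $c_1$ be $\varphi(1/2)/10$ times the smallest gap between nodes.

Suppose first that a coordinate of $v$ is below $c_1$, say $v_2$. Take $\lambda=v$. Each $y_t$ is within $2c_1$ of its centre $t_1v_1$, and distinct centres are at least $10c_1$ apart. Near a centre with $t_1\in\mathcal T_0$, set $\Xi=0$. Near a centre with $t_1\in\mathcal T_1$, set
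$$\Xi(y)=t_1(v_1-v_1')+b(y-t_1v_1'),$$
where $b=(v_2-v_2')/v_2'$ if $\max(v_2,v_2')\ge n^{-2}$, and $b=0$ otherwise. This gives the second bound in (14).

If $\varphi\ge n^{-2}$ at one end of an interval of length at most $\eta$, then $9/16-u^2\ge1/(3\log n)$ on the whole interval. There $|(\log\varphi)'|\le C\log^2n$, and so $|b|\le C\eta\log^2n$. Joining the affine pieces by fixed smooth cutoffs, equal to one within $2c_1$ of each centre and zero beyond $4c_1$, gives the first bound.

Suppose next that $v_1,v_2\ge c_1$. If two distinct points $t,t'$ of $\mathcal S_0\cup\mathcal S_1$ share a coordinate, then $|(t-t')^Tv|\ge c$. The differences of the remaining unordered pairs are pairwise nonparallel, by algebraic independence. Hence there is $c_2>0$, independent of $w$, such that at most one unordered pair has $|(t-t')^Tv|<c_2$.

If there is no such pair, take $\lambda=v$. If there is one, move $v$ along $t-t'$ to a vector $\lambda$ satisfying
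$$(t-t')^T\lambda=y_t-y_{t'}.$$
The right side is $(t-t')^Tv+O(\eta)$, so $\|\lambda-v\|\le C\eta$.

The required values $\Xi(y_t)=t^T\lambda-y_t$ are now all $O(\eta)$, and they agree on the exceptional pair. All other pairs of points $y_t$ are at least $c_2/2$ apart. Give each real $y$ the value required at the nearest $y_t$, and convolve with a fixed smooth density supported in $[-c_2/8,c_2/8]$. The result satisfies (14). Both constructions are Borel in $w$, and the claim is proved.

*The laws of the data.* Define
$$\Psi_w(y)=y+\rho\,\Xi\big((y-Q_0(w))/\rho\big).$$
By (14) and the choice of $\eta$,
$$|\Psi_w(y)-y|\le C\rho,\qquad|\Psi_w'(y)-1|\le\frac C{\log n},\qquad|\Psi_w'(y)-\Psi_w'(y')|\le\frac{C|y-y'|^\alpha}{\log n}.$$
In particular, $\Psi_w$ is an increasing bijection. Generate $Y$ from
$$\Psi_W(Y)=\Psi_W(Q(W))+\varepsilon .$$
Its conditional $\tau$th quantile is $Q(W)$. Its conditional density is $\phi_\tau\{\Psi_w(y)-\Psi_w(Q(w))\}\Psi_w'(y)$, which satisfies A.2 for large $n$, by A.3 and the last three bounds.

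*Indistinguishability.* The map $\Psi_w$ depends neither on the hypothesis nor on the coefficients. We may therefore replace $Y$ by $\Psi_W(Y)-Q_0(W)$. By (14), under both hypotheses this variable equals
$$\rho\sum_jt_j\lambda_j(W)+O(n^{-2})+\varepsilon .$$
Here $\lambda_j(w)$ is the coordinate of $\lambda$ that belongs to bump $j$. It is bounded, and is zero unless $|Jx_1-j|\le1$. Dropping the $O(n^{-2})$ term costs a Kullback–Leibler divergence of $O(n^{-3})$.

Condition on the covariates. By Lemma 2(a), with probability tending to one,
$$\sigma_j^2:=\rho^2\sum_{i=1}^{2n}\lambda_j(W_i)^2\le Cn\rho^2/J\quad\text{for all }j .$$
Change the laws of the $t_j$ from $H=0$ to $H=1$ one at a time. Given the other coefficients, a sufficient statistic for $t_j$ has law $N(\sigma_jt_j,1)$. Expand its density in $\sigma_jt_j$ to order $M-1$. The matched moments cancel, and the $M$th derivative of the normal density has $L^1$ norm at most $\sqrt{M!}$. Each change therefore costs at most $\sigma_j^M$ in total variation. The total cost is at most
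$$CJ(n\rho^2/J)^{M/2}\le Cn^{\kappa-M\{\kappa(2s+1)-1\}/2}\to0 .$$
This proves Part 2. □

## Appendix B

*Proof of Lemma 1* We first bound the size of the nets. Since the links are Lipschitz, $(a,b)$ may be rounded to accuracy $t/C$. The link may then be replaced by Taylor polynomials on $Ct^{-1/s}$ intervals, with coefficients rounded to multiples of $t/C$. Hence
$$H_{s,t}\le Ct^{-1/s}\log n,$$
uniformly in $s\in[1,\bar s]$ and $t\in[1/n,1]$.

Given the covariates, the variables $\psi_\tau(Y_i-Q(W_i))$ are independent and centred, with range of length one. By Hoeffding's inequality, $Q$ violates a given constraint in (3) with probability at most $2e^{-2H_{s,t}}$. There are $O(\log^2n)$ pairs $(s,t)$, so $Q$ passes with probability at least $1-C/n$.

Now let $s$ be as in the lemma. For $A\in\mathcal A_{s,t}$, let $N_+(A)$ count the observations with $W_i\in A$ and $0\le Y_i-Q(W_i)<t$. Let $N_-(A)$ count those with $W_i\in A$ and $-t\le Y_i-Q(W_i)<0$. By A.2, both have mean at least $n\underline f\,t\mu(A)$. Apply Lemma 2(a) with $x=2H_{s,t}$. With probability at least $1-C/n$, for all $t$ and $A$,
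$$N_\pm(A)\ge\tfrac12n\underline f\,t\mu(A)-CH_{s,t},\qquad N(A)\le2n\mu(A)+CH_{s,t}. \tag{15}$$

Suppose that (15) holds and that both $Q$ and $F\in\mathcal F_s(\Theta)$ pass. Let $F_1$ and $F_2$ be net points within $t$ of $F$ and $Q$, and put $A=\{F_1-F_2>3t\}$. Then
$$\{F-Q>5t\}\subset A\subset\{F-Q>t\}.$$
By the second inclusion and (3),
$$N_+(A)\le\sum_{i:W_i\in A}\{\psi_\tau(Y_i-Q(W_i))-\psi_\tau(Y_i-F(W_i))\}\le2\sqrt{N(A)H_{s,t}} .$$
Together with (15), this gives $\mu(A)\le CH_{s,t}/(nt^2)$. The set $\{F_2-F_1>3t\}$ is treated in the same way, using $N_-$. Therefore
$$\mu(|F-Q|>5t)\le C\,t^{-2-1/s}\,\frac{\log n}{n}$$
for each of the $O(\log n)$ dyadic values of $t$.

Since $|F-Q|\le4R$, each dyadic layer contributes at most $C\log n/n$ to $\int|F-Q|^{2+1/s}d\mu$. The set where $|F-Q|\le10/n$ contributes at most $C/n^2$. Summing proves the lemma. □

## References

*Adaptive hypothesis testing for nonparametric quantile IV models with many endogenous regressors.* Preprint, arXiv:2612.48573.

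Baraud, Y., Huet, S., Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *The Annals of Statistics*, *31*, 225–251.

Carroll, R. J., Fan, J., Gijbels, I., Wand, M. P. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, *92*, 477–489.

Dümbgen, L., Johns, R. B. (2004). Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics*, *13*, 519–533.

Goldenshluger, A., Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *The Annals of Statistics*, *39*, 1608–1632.

Györfi, L., Kohler, M., Krzyżak, A., Walk, H. (2002). *A distribution-free theory of nonparametric regression*. New York: Springer.

Horowitz, J. L., Spokoiny, V. G. (2002). An adaptive, rate-optimal test of linearity for median regression models. *Journal of the American Statistical Association*, *97*, 822–835.

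Ingster, Y. I., Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Kong, E., Xia, Y. (2012). A single-index quantile regression model and its estimation. *Econometric Theory*, *28*, 730–768.

Lee, E. R., Noh, H., Park, B. U. (2014). Model selection via Bayesian information criterion for quantile regression models. *Journal of the American Statistical Association*, *109*, 216–229.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, *113*, 221–253.

Lian, H., Liang, H. (2016). Separation of linear and index covariates in partially linear single-index models. *Journal of Multivariate Analysis*, *143*, 56–70.

Liao, Z., Shi, X. (2020). A nondegenerate Vuong test and post selection confidence intervals for semi/nonparametric models. *Quantitative Economics*, *11*, 983–1017.

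Lv, Y., Zhang, R., Zhao, W., Liu, J. (2015). Quantile regression and variable selection of partial linear single-index model. *Annals of the Institute of Statistical Mathematics*, *67*, 375–409.

Ma, S., He, X. (2016). Inference for single-index quantile regression models with profile optimization. *The Annals of Statistics*, *44*, 1234–1268.

Massart, P. (2007). *Concentration inequalities and model selection*. Berlin: Springer.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and semiparametric methods in econometrics and statistics*. Cambridge: Cambridge University Press.

Rudelson, M., Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, *18*(82), 1–9.

Spielman, D. A., Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*, *40*, 1913–1926.

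Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, *10*, 1040–1053.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

Volgushev, S., Birke, M., Dette, H., Neumeyer, N. (2013). Significance testing in quantile regression. *Electronic Journal of Statistics*, *7*, 105–145.

Vuong, Q. H. (1989). Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, *57*, 307–333.

Wu, T., Yu, K., Yu, Y. (2010). Single-index quantile regression. *Journal of Multivariate Analysis*, *101*, 1607–1621.

Xia, Y., Tong, H., Li, W. K. (1999). On extended partially linear single-index models. *Biometrika*, *86*, 831–842.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics*, *13*, 768–774.
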